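# A Short Optimality Proof for Generalized Credal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In credal self-supervised learning, an unlabeled instance is supervised by a set of probability distributions, and a prediction is penalized by its smallest Kullback–Leibler divergence from a member of that set. For sets induced by possibility distributions, Lienen, Demir and Hüllermeier compute this loss with a greedy algorithm. However, their proof of its optimality takes three lemmas and a case analysis over the faces of a polytope. We give a short, self-contained proof. We fix a minimizer and show that the algorithm copies it, using one exchange of probability mass and one comparison of sums. The argument needs neither duality nor a formula for the optimum, and it covers ties and zeros in the input.

## 1. Introduction

Self-training lets a classifier learn from labels that it has proposed itself. Since such labels are uncertain, Lienen and Hüllermeier (2021) represent them by *credal sets*, that is, sets of candidate distributions. Lienen, Demir and Hüllermeier (2023) obtain these sets from conformal prediction, which assigns a degree of possibility to every class. Evaluating the training loss then requires projecting the prediction onto a polytope. Their main theorem states that a greedy algorithm computes this projection exactly.

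Although the algorithm takes only a few lines, its analysis is long. The published proof follows the algorithm from face to face and compares the divergence on the selected face with that on every other face. General results on convex resource allocation offer another route, but they concern different algorithms, and citing them only moves the work elsewhere.

In this work, we start from the minimizer, which exists by compactness. Up to its next tight constraint, the minimizer must be proportional to the prediction. It follows that the values assigned by the algorithm are pointwise at most those of the minimizer, while their sum is at least as large. Hence the two agree. This proves the theorem for the original algorithm and for arbitrary inputs.

## 2. Related Work

Separable convex minimization under nested sum constraints has been studied in several communities. We discuss the work closest to ours and refer to Akhil and Sundaresan (2016) for a survey.

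The form of the minimizer is classical. Veinott (1971) describes it by a taut string, and it is a lexicographically optimal base in the sense of Fujishige (1980). Nagano and Kawahara (2013) and Gupta et al. (2016) treat entropic objectives over general submodular base polytopes. For nested constraints, Padakandla and Sundaresan (2009) justify a blockwise algorithm by verifying the Karush–Kuhn–Tucker (KKT) conditions.

Exchange arguments are classical as well. Groenevelt (1991) characterizes optimal bases by the absence of an improving transfer between two coordinates, and our exchange step is an instance of the easy direction of this criterion. The closest argument we know is that of Yang and Ulukus (2012), for a scheduling problem. They show that optimal transmission powers are monotone and change only at tight constraints, and then derive a minimum-slope formula. We borrow the idea of reasoning from necessary conditions, along with the standard device of comparing a greedy algorithm with a fixed optimum. Our contribution is the direct comparison in Lemma 2, which makes such a description of the optimum unnecessary.

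Recently, Vu et al. (2026) computed the upper entropy of a possibilistic credal set, which corresponds to a uniform prediction, by means of a convex hull. Baaj and Marquis (2026) add shape constraints to the credal set and compute the projection with Dykstra's algorithm. To our knowledge, the original proof is the only published one for the algorithm considered here. None of the results above is used in our proof.

## 3. Generalized Credal Learning

This section fixes the notation, recalls the algorithm and states the theorem.

### 3.1 Credal Sets

Let $\mathcal Y$ be a finite set of classes and $\mathbb P(\mathcal Y)$ the set of probability distributions on it. For a vector $p$ and $A\subseteq\mathcal Y$, write $p(A)=\sum_{y\in A}p(y)$. A *normalized possibility distribution* is a map $\pi:\mathcal Y\to[0,1]$ with maximum $1$. Its credal set is

$$
\mathcal Q_\pi=\Big\{p\in\mathbb P(\mathcal Y)\ :\ p(A)\le\max_{y\in A}\pi(y)\ \text{ for all nonempty }A\subseteq\mathcal Y\Big\}. \tag{1}
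$$

We call the values of $\pi$ *levels* and put $L_\alpha=\{y:\pi(y)\le\alpha\}$. A distribution $p$ belongs to $\mathcal Q_\pi$ if and only if

$$
p(L_\alpha)\le\alpha\qquad\text{for every level }\alpha. \tag{2}
$$

Indeed, these inequalities are among those in (1), and a set on which $\pi$ has maximum $\alpha$ is contained in $L_\alpha$. They are the usual cumulative constraints (Delgado and Moral, 1987), without those that ties make redundant.

For a prediction $\hat p\in\mathbb P(\mathcal Y)$, the *optimistic superset loss* (Hüllermeier and Cheng, 2015) is

$$
\mathcal L^*(\mathcal Q_\pi,\hat p)=\min_{p\in\mathcal Q_\pi}D_{KL}(p\,\|\,\hat p),
\qquad
D_{KL}(p\,\|\,\hat p)=\sum_{y}p(y)\log\frac{p(y)}{\hat p(y)}. \tag{3}
$$

As usual, a term is $0$ if $p(y)=0$, and $+\infty$ if $p(y)>0=\hat p(y)$.

### 3.2 Computing the Loss

The algorithm builds a distribution $p^r$ in blocks, beginning with the least plausible classes. Let $Y$ be the set of unassigned classes, $\bar Y=\mathcal Y\setminus Y$, and $Y_\alpha=Y\cap L_\alpha$. We call a level $\alpha$ a *candidate* if $\hat p(Y_\alpha)>0$. A candidate proposes the values $c_\alpha\hat p$ on $Y_\alpha$, where

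$$
c_\alpha=\frac{\alpha-p^r(\bar Y)}{\hat p(Y_\alpha)}. \tag{4}
$$

The candidate is *admissible* if (2) holds for the vector that equals $p^r$ on $\bar Y$, equals $c_\alpha\hat p$ on $Y_\alpha$, and is zero elsewhere.

> **Algorithm 1** (Lienen et al., 2023). Input: $\hat p$ and $\pi$.
>
> 1. If $\hat p\in\mathcal Q_\pi$, return $0$.
> 2. Set $Y=\mathcal Y$.
> 3. While $Y\ne\emptyset$:
>    - select the highest admissible candidate $\beta$ (if there is none, return $+\infty$);
>    - set $p^r=c_\beta\hat p$ on $Y_\beta$, and remove $Y_\beta$ from $Y$.
> 4. Return $D_{KL}(p^r\,\|\,\hat p)$.

In the original notation, $\beta$, $Y_\beta$ and $c_\beta\hat p$ are $\pi(y^*)$, $Y'$ and $\bar p$. The original pseudo-code leaves a zero denominator in (4) undefined. We skip such levels and return $+\infty$ if no admissible level remains. These conventions have no effect when the loss is finite (Appendix A.2).

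**Theorem 1 (Optimality).** *For every normalized possibility distribution $\pi$ and every $\hat p\in\mathbb P(\mathcal Y)$, Algorithm 1 terminates with the value $\mathcal L^*(\mathcal Q_\pi,\hat p)$.*

The complete proof is in Appendix A.1.

## 4. Optimality by Comparison

We first explain the idea of the proof and then compare it with the existing routes.

### 4.1 Overview

Fix a minimizer $p$ and suppose that the algorithm has agreed with it so far. Let $\alpha$ be the lowest candidate whose constraint $p$ meets with equality. No constraint prevents a small transfer of mass from $Y_\alpha$ to the unassigned class with the smallest ratio $p/\hat p$. Optimality therefore forces $p$ to have this smallest ratio throughout $Y_\alpha$, so the proposal of $\alpha$ reproduces $p$.

The algorithm may select a higher level $\beta$. Then the constraint at $\alpha$ keeps its proposal pointwise at most $p$, and the constraint at $\beta$ keeps the mass of $p$ at most that of the proposal. Again the proposal reproduces $p$.

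For example, let $\pi=(0.1,0.3,0.5,1)$ and $\hat p=(0.5,0.15,0.15,0.2)$. The algorithm selects the levels $0.1$, $0.5$ and $1$, with factors $1/5$, $4/3$ and $5/2$, and obtains $p^r=(0.1,0.2,0.2,0.5)$. In the second iteration, $\alpha=0.3$ while $\beta=0.5$.

### 4.2 Relation to Earlier Proofs

The table lists what each route has to establish for a self-contained proof of Theorem 1. The two middle rows describe how the cited methods adapt to Algorithm 1.

| Route | Steps |
|---|---|
| Faces (Lienen et al., 2023) | Termination; optimal projection onto a hyperplane, by the log sum inequality; optimality of the selected face, in three cases with subcases |
| Dual certificate (as in Padakandla and Sundaresan, 2009) | The selected level minimizes (4); the output is feasible; the factors increase; their logarithms yield multipliers, once zeros are removed; KKT sufficiency, or summation by parts with Gibbs' inequality |
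| Structure of the optimum (as in Yang and Ulukus, 2012) | A minimizer exists; its ratios are monotone; they change only at tight constraints; it obeys a minimum-slope recursion; Algorithm 1 follows that recursion |
| This paper | A minimizer exists; one exchange; one comparison of sums |

We never determine which level the algorithm selects, and we never compare factors from different iterations. The same induction shows that the loop can proceed, that its output is feasible and that it is optimal.

Our proof also avoids a faulty step in the original one. Its lemma on the optimal face uses $\hat p(Y_\beta)>\beta-p^r(\bar Y)$, that is, $c_\beta<1$. This fails in the second iteration of the example above, although the theorem itself is unaffected.

## 5. Conclusion

The optimality of the generalized credal learning algorithm follows from a single invariant: every value it assigns is that of a fixed minimizer. The divergence enters the inductive step only once, to show that moving mass from a larger ratio $p/\hat p$ to a smaller one is an improvement.

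A natural question for future work is whether a similar comparison yields an exact algorithm under the shape constraints of Baaj and Marquis (2026), which can block transfers between two classes.

## References

P. T. Akhil and R. Sundaresan. A survey of algorithms for separable convex optimization with linear ascending constraints. arXiv:1608.08000, 2016.

I. Baaj and P. Marquis. Probabilistic classification from possibilistic data: computing Kullback-Leibler projection with a possibility distribution. arXiv:2604.01939, 2026.

M. Delgado and S. Moral. On the concept of possibility-probability consistency. *Fuzzy Sets and Systems*, 21(3):311–318, 1987.

S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.

H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, 54(2):227–236, 1991.

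S. Gupta, M. Goemans, and P. Jaillet. Solving combinatorial games using products, projections and lexicographically optimal bases. arXiv:1603.00522, 2016.

E. Hüllermeier and W. Cheng. Superset learning based on generalized loss minimization. In *ECML PKDD*, 2015.

J. Lienen and E. Hüllermeier. Credal self-supervised learning. In *NeurIPS*, 2021. arXiv:2106.11853.

J. Lienen, C. Demir, and E. Hüllermeier. Conformal credal self-supervised learning. In *Conformal and Probabilistic Prediction with Applications*, PMLR 204:214–233, 2023. arXiv:2205.15239.

K. Nagano and Y. Kawahara. Structured convex optimization under submodular constraints. In *UAI*, 2013. arXiv:1309.6850.

A. Padakandla and R. Sundaresan. Separable convex optimization problems with linear ascending constraints. *SIAM Journal on Optimization*, 20(3):1185–1204, 2009.

A. F. Veinott, Jr. Least $d$-majorized network flows with inventory and statistical applications. *Management Science*, 17(9):547–567, 1971.

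T.-A. Vu, S. Destercke, and F. Pichon. Upper entropy for 2-monotone lower probabilities. arXiv:2603.23558, 2026.

J. Yang and S. Ulukus. Optimal packet scheduling in an energy harvesting communication system. *IEEE Transactions on Communications*, 60(1):220–230, 2012. arXiv:1010.1295.

## Appendix A. Theoretical Results

### A.1 Proof of Theorem 1

An iteration assigns all remaining classes up to the selected level and brings the total assigned mass to that level. At the start of an iteration, $\bar Y$ is therefore empty or equal to $L_\delta$ for the previously selected level $\delta<1$. In particular, for every candidate $\gamma$, we have $c_\gamma\ge0$, and $L_\gamma$ is the disjoint union of $\bar Y$ and $Y_\gamma$.

**Lemma 2 (Agreement).** *Let $p$ be a minimizer in (3) with finite divergence. If an iteration starts with $p^r=p$ on $\bar Y$, then it selects a level $\beta$ and assigns $p^r=p$ on $Y_\beta$.*

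**Proof.** Since the divergence is finite, $p$ vanishes wherever $\hat p$ does. Call a level $\gamma$ *tight* if $p(L_\gamma)=\gamma$. By (4) and (2), every candidate $\gamma$ satisfies

$$
c_\gamma\,\hat p(Y_\gamma)=\gamma-p(\bar Y)\ \ge\ p(Y_\gamma),\qquad\text{with equality if }\gamma\text{ is tight.} \tag{5}
$$

The level $1$ is tight, and it is a candidate because $p(\bar Y)<1$ forces $\hat p(Y)>0$. Let $\alpha$ be the lowest tight candidate. Let $c=p(v)/\hat p(v)$ be the smallest ratio among the classes $v\in Y$ with $\hat p(v)>0$, so that $p\ge c\hat p$ on $Y$.

*Exchange.* We claim that $p=c\hat p$ on $Y_\alpha$. Otherwise, some $u\in Y_\alpha$ has $p(u)>c\hat p(u)$, so $p(u)$ and $\hat p(u)$ are positive. Move mass $\varepsilon$ from $u$ to $v$. This increases $p(L_\gamma)$ only for levels with $\pi(v)\le\gamma<\pi(u)$. These levels are candidates, as $v\in Y_\gamma$, and they lie below $\alpha$, so none is tight. For small $\varepsilon>0$, the new distribution thus lies in $\mathcal Q_\pi$. Its divergence is continuous at $\varepsilon=0$ and, for small $\varepsilon>0$, has derivative

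$$
\log\frac{p(v)+\varepsilon}{\hat p(v)}-\log\frac{p(u)-\varepsilon}{\hat p(u)}<0.
$$

This contradicts the minimality of $p$.

*Comparison.* By the claim and (5), $c_\alpha=c$. So $\alpha$ proposes the values of $p$ and is admissible, and the algorithm selects some $\beta\ge\alpha$. The proposal of $\beta$ respects the constraint at $\alpha$:

$$
p(\bar Y)+c_\beta\,\hat p(Y_\alpha)\ \le\ \alpha\ =\ p(\bar Y)+c\,\hat p(Y_\alpha).
$$

Hence $c_\beta\le c$, and so $c_\beta\hat p\le p$ pointwise on $Y_\beta$. But (5) gives $c_\beta\,\hat p(Y_\beta)\ge p(Y_\beta)$. Therefore $c_\beta\hat p=p$ on $Y_\beta$. ∎

**Theorem 1 (Optimality).** *For every normalized possibility distribution $\pi$ and every $\hat p\in\mathbb P(\mathcal Y)$, Algorithm 1 terminates with the value $\mathcal L^*(\mathcal Q_\pi,\hat p)$.*

**Proof.** If $\hat p\in\mathcal Q_\pi$, the value $0$ is correct because $D_{KL}\ge0$. Otherwise the loop runs, and it stops because each iteration returns or removes a class.

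Suppose that some member of $\mathcal Q_\pi$ has finite divergence. Such members are exactly those that vanish wherever $\hat p$ does. They form a compact set on which the divergence is continuous, so a minimizer $p$ exists. By Lemma 2 and induction from $\bar Y=\emptyset$, the loop ends with $p^r=p$.

Suppose instead that every member has infinite divergence. The algorithm either returns $+\infty$ within the loop, or finishes it by selecting the level $1$. In the latter case $p^r\in\mathcal Q_\pi$, so it would return $+\infty$ as well. ∎

### A.2 Zero Denominators

Every member of $\mathcal Q_\pi$ puts positive mass on $\{y:\pi(y)=1\}$, and every point mass on this set belongs to $\mathcal Q_\pi$. The loss is therefore finite exactly when $\hat p$ is positive on some class of possibility $1$, as is always the case for a softmax prediction.

For such inputs, the proof of Lemma 2 provides an admissible candidate $\alpha$ in every iteration. Any level with a zero denominator in (4) lies below $\alpha$, so it would not be selected however its proposal were defined. The conventions of Section 3.2 thus only serve to define the algorithm when the loss is infinite.
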